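# Sharp Discount Thresholds for Predefined Distributional Corrections in Off-Policy Linear TD(0)

Claude

*Autonomous unpublished manuscript*

## Abstract

We study off-policy TD(0) with $k\ge2$ linear features on a finite state space. Each update is reweighted by the ratio of a predefined design distribution to a frozen estimate of the behaviour steady state. We ask, in the worst case over features, up to which discount factor a correction chosen from the features alone can keep the mean dynamics stable for every target chain. A change of feature basis is allowed.

When the estimate is exact, the threshold is $1/\lambda_k$, where $\lambda_k$ is the maximal absolute projection constant of Banach space theory. This equals $3/4$ for two features and $(\sqrt5-1)/2$ for three. Below the threshold, the optimal sup-norm approximation factor is $(1+\lambda_k)/(1-\gamma\lambda_k)$. When the ratio of the true steady state to its estimate may vary by a factor $R$ across states, the threshold has order $1/\min\{k,\sqrt{kR}\}$. It equals $2/(k+1)$ at $R=k$ and is asymptotic to $2/\sqrt{kR}$ for $1\ll R\ll k$. Positive design distributions achieve all these guarantees, and the matching counterexamples hold even against signed and vector-valued state corrections.

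## 1 Introduction

In off-policy prediction, an agent estimates the value function of a target policy from a trajectory generated by a different behaviour policy. Importance ratios on actions give temporal difference (TD) learning the right one-step expectations. States, however, still arrive at the frequencies of the behaviour chain. With linear function approximation, this can make the iterates diverge or settle at a poor fixed point (Baird, 1995; Tsitsiklis & Van Roy, 1997; Kolter, 2011).

Sowmya, Kesari & Joseph propose a direct remedy. They fit a surrogate $h$ to the behaviour steady state $\nu_b$ and multiply each update by $q(s)/h(s)$. The *design distribution* $q$ is predefined, and is uniform in most of their experiments. The method is attractive because it learns nothing about the target's transitions. Its guarantees are conditional on the mean update matrix being Hurwitz, and their Theorem 7 gives a criterion for this. On $n$ states with $h=\nu_b$, the criterion holds for every target only if $\gamma<1/n$.

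In this paper, we determine how far this approach can be taken. The designer sees the features and chooses the best possible correction, which must then work for every target chain. Our results are worst case over $k$-dimensional features.

- **Exact surrogate.** The stability threshold is exactly $1/\lambda_k$, whatever the number of states. A positive design reaches it after whitening the features. For $k=2,3,7,23$, no whitening is needed.
- **Bias.** With an exact surrogate, the best sup-norm approximation factor of the fixed point is $(1+\lambda_k)/(1-\gamma\lambda_k)$ below the threshold, and infinite otherwise.
- **Inexact surrogate.** If $\nu_b/h$ varies by a factor of at most $R$, the threshold is $\Theta(1/\min\{k,\sqrt{kR}\})$. It tends to $1/k$ as $R\to\infty$. Thus perfect knowledge of $\nu_b$ is worth a factor of exactly $k/\lambda_k$ in the discount.

The negative results concern one-step updates with a fixed correction, and they allow arbitrary transitions and large action ratios. They do not apply to weights that adapt to the target dynamics, as in emphatic TD (Sutton et al., 2016), COP-TD (Hallak & Mannor, 2017), or occupancy weighting (van der Laan & Kallus, 2026).

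The link between divergence and sup-norm expansion of a regression operator goes back to Gordon (1995). The best general bound we know for weighted least squares is $\sqrt k$, which comes from the design of Kiefer & Wolfowitz (1960); see Lattimore et al. (2020) and Krieg et al. (2024, Remark 15). For unrestricted linear projections, the optimal bound is $\lambda_k<\sqrt k$. We show that weighted least squares already achieves $\lambda_k$, up to an arbitrarily small loss.

The closest work on inexact weights is that of Maran & Szepesvári (2026). Their Proposition 4, applied to the Kiefer–Wolfowitz design, bounds the projection norm by $(1+\frac{R-1}{2\sqrt R})\sqrt k$. For large $R$, this has the same leading term as our corresponding upper bound. Their instability example concerns one particular design. Our lower bounds hold against *every* design, which is what determines the threshold.

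## 2 Background

Consider a finite MDP with states $S=\{1,\dots,n\}$ and discount $\gamma\in[0,1)$. The target policy $\pi$ has transition matrix $P$, mean reward $r_\pi$ and value function $V_\pi=(I-\gamma P)^{-1}r_\pi$. The feature matrix $\Phi\in\mathbb R^{n\times k}$ has rows $\phi_s^\top$. We write $\Xi_v=\operatorname{diag}(v)$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum.

**Assumption 1** (Behaviour Policy). *The chain induced by $\pi_b$ is irreducible and aperiodic, with stationary distribution $\nu_b$. Also, $\pi_b(a|s)>0$ whenever $\pi(a|s)>0$.*

**Assumption 2** (Features). *The matrix $\Phi$ has rank $k\ge2$.*

**Assumption 3** (Step Sizes). *The step sizes $\beta_t>0$ are non-increasing, with $\sum\beta_t=\infty$ and $\sum\beta_t^2<\infty$.*

These assumptions hold throughout. Fix a positive surrogate $h$ and let $\rho_t=\pi(a_t|s_t)/\pi_b(a_t|s_t)$. A **correction** is any matrix $Z\in\mathbb R^{n\times k}$, with rows $z_s^\top$. It defines the recursion

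$$x_{t+1}=x_t+\beta_t\frac{\rho_t}{h(s_t)}\big(r_{t+1}+\gamma\phi_{s_{t+1}}^\top x_t-\phi_{s_t}^\top x_t\big)z_{s_t}.\tag{1}$$

A **design correction** has $z_s=q(s)G\phi_s$, where $q$ is a strictly positive distribution and $G$ is symmetric positive definite. With $G=I$, (1) is the recursion of Sowmya et al. with the surrogate frozen. With $G=BB^\top$, it is the same recursion run on the features $\Phi B$.

Put $w=\nu_b/h$. The stationary mean of the update direction is $\Lambda x+\xi$, where

$$\Lambda=Z^\top\Xi_w(\gamma P-I)\Phi,\qquad \xi=Z^\top\Xi_wr_\pi.\tag{2}$$

The following standard dichotomy connects $\Lambda$ to the iterates.

**Lemma 1.** *If $\Lambda$ is Hurwitz, then $x_t\to x^*=-\Lambda^{-1}\xi$ almost surely. If $\Lambda$ has an eigenvalue with positive real part and $\beta_0$ is small enough, then for Lebesgue-almost every $x_0$ the iterates are almost surely unbounded.*

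*Proof.* Write (1) as $x_{t+1}=x_t+\beta_t(A_tx_t+\xi_t)$. The pair $(A_t,\xi_t)$ is a function of the finite irreducible chain $(s_t,a_t,s_{t+1})$. The Poisson equation splits any centred function of this chain into a bounded martingale difference and a telescoping term. Hence the tails
$$E_t=\sum_{j\ge t}\beta_j(A_j-\Lambda),\qquad u_t=\sum_{j\ge t}\beta_j(\xi_j-\xi)$$
exist and tend to zero almost surely. For $y_t=(I+E_t)x_t+u_t$,
$$y_{t+1}-y_t=\beta_t\big[\Lambda x_t+\xi+E_{t+1}(A_tx_t+\xi_t)\big]=\beta_t\big[(\Lambda+o(1))y_t+\xi+o(1)\big].$$

If $\Lambda$ is Hurwitz, a quadratic Lyapunov function $v_t$ of $y_t-x^*$ satisfies $v_{t+1}\le(1-c\beta_t)v_t+o(\beta_t)$ for some $c>0$ and all large $t$. So $v_t\to0$.

In the unstable case, choose $a>0$ such that $\Lambda-aI$ has an eigenvalue in the right half-plane and none on the imaginary axis. Solve Lyapunov equations on its stable and unstable subspaces. This gives a symmetric $H$, with a positive eigenvalue, such that $\Lambda^\top H+H\Lambda\succ2aH$. The difference $d_t$ of two $y$-sequences driven by the same trajectory then satisfies
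$$d_{t+1}^\top Hd_{t+1}\ge(1+2a\beta_t)\,d_t^\top Hd_t$$
for all $t$ beyond some $t_0$, which we take large enough that $I+E_{t_0}$ is invertible.

For small $\beta_0$, every $I+\beta_tA_t$ is invertible. Some initial difference therefore gives $d_{t_0}^\top Hd_{t_0}>0$, and this difference is unbounded. The initial points with bounded orbits thus lie in a proper affine subspace. Fubini's theorem finishes the proof. $\square$

Rescaling $w$ does not affect stability. We therefore describe a surrogate with $\max w\le R\min w$ by $w\in[1,R]^n$. The case $R=1$ is an exact surrogate.

**Definition 1.** A correction is **$(\gamma,R)$-safe** for $\Phi$ if $\Lambda$ is Hurwitz for every stochastic matrix $P$ and every $w\in[1,R]^n$. Let $\gamma^*(k,R)$ be the supremum of those $\gamma\in[0,1)$ for which every rank-$k$ feature matrix, with any number of rows, has a $(\gamma,R)$-safe correction.

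Each correction induces a projection onto $\operatorname{span}\Phi$,
$$\Pi_{Z,w}=\Phi(Z^\top\Xi_w\Phi)^{-1}Z^\top\Xi_w .$$
Its norm is taken to be infinite if the inverse does not exist. For a design correction with $w\equiv1$, it is the weighted least-squares projection
$$\Pi_q=\Phi\Sigma_q^{-1}\Phi^\top\Xi_q,\qquad \Sigma_q=\Phi^\top\Xi_q\Phi.$$
We write $\ell_i(q)$ for the $i$th absolute row sum of $\Pi_q$.

The **maximal absolute projection constant** $\lambda_k$ is the supremum, over all $n$ and all $k$-dimensional subspaces of $\mathbb R^n$, of the smallest $\|\Pi\|_\infty$ among projections $\Pi$ onto the subspace. We use three published facts.

**(F1)** (Chalmers & Lewicki, 2009; stated as Theorem 1.1 in Deręgowska & Lewandowska, 2023.) If $Q$ is an orthogonal projection matrix of rank $k$ and $u\ge0$ is a Euclidean unit vector, then $\sum_{i,j}u_iu_j|Q_{ij}|\le\lambda_k$.

**(F2)** (Deręgowska & Lewandowska, 2023; first stated by König & Tomczak-Jaegermann, 1994.) One has
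$$\lambda_k\le\delta_k:=\frac{2+(k-1)\sqrt{k+2}}{k+1}<\sqrt k .$$
Moreover, $\lambda_k=\delta_k$ for $k=2,3,7,23$, with values $\frac43,\frac{1+\sqrt5}2,\frac52,\frac{14}3$.

**(F3)** (Kiefer & Wolfowitz, 1960.) Some distribution $q$ satisfies $\|f\|_\infty^2\le k\,\mathbb E_qf^2$ for all $f\in\operatorname{span}\Phi$.

**Theorem 1** (Discount Thresholds). *Let $k\ge2$ and $R\ge1$.*

*(a) $\gamma^*(k,1)=1/\lambda_k$.*

*(b)* $\displaystyle \frac17\min\{k,\sqrt{kR}\}\le\frac1{\gamma^*(k,R)}\le\min\Big\{k,\ \frac{1+R}{2\sqrt R}\sqrt k\Big\}.$

*(c) $\gamma^*(k,k)=2/(k+1)$, and $\lim_{R\to\infty}\gamma^*(k,R)=1/k$.*

*(d) $\gamma^*(k,R)\sqrt{kR}\to2$ as $R\to\infty$ and $k/R\to\infty$.*

*All four statements remain true if Definition 1 is restricted to design corrections.*

Section 3 constructs the designs. Section 4 constructs the counterexamples and completes the proof.

## 3 Our Design Distributions

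We begin with an exact surrogate. Fact (F1) controls the *average* row sum of $\Pi_q$ for every $q$. A fixed-point argument finds a design for which this average nearly equals the maximum.

**Theorem 2** (Optimal Design). *For every $\Phi$ and $\varepsilon>0$, some strictly positive $q$ satisfies $\|\Pi_q\|_\infty\le\lambda_k+\varepsilon$. Whenever $\gamma\|\Pi_q\|_\infty<1$, the design correction with $G=\Sigma_q^{-1}$ is $(\gamma,1)$-safe.*

*Proof.* Apply (F1) to $Q=\Xi_q^{1/2}\Pi_q\Xi_q^{-1/2}$ and $u_i=\sqrt{q(i)}$. This gives
$$\sum_iq(i)\ell_i(q)\le\lambda_k\qquad\text{for every positive }q.$$
For $0<\eta<1/n$, let $\Delta_\eta$ be the set of distributions with all masses at least $\eta$. The functions $\ell_i$ are continuous on $\Delta_\eta$. The correspondence
$$q\mapsto\arg\max_{p\in\Delta_\eta}\sum_ip(i)\ell_i(q)$$
therefore has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $q$, and there
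$$(1-n\eta)\max_i\ell_i(q)\le\max_{p\in\Delta_\eta}\sum_ip(i)\ell_i(q)=\sum_iq(i)\ell_i(q)\le\lambda_k .$$
Taking $\eta$ small proves the first claim.

With $G=\Sigma_q^{-1}$ we have $\Lambda=\gamma M-I$, where $\Phi M=\Pi_qP\Phi$. In the norm $x\mapsto\|\Phi x\|_\infty$, the matrix $M$ has norm at most $\|\Pi_q\|_\infty$. Hence $\gamma M$ has spectral radius below one, and $\Lambda$ is Hurwitz. $\square$

This argument needs whitening and gives no algorithm. We address both points with $\delta_k$ in place of $\lambda_k$, which loses nothing for $k=2,3,7,23$.

Put $\alpha=(k+2)^{-1/2}$ and define, for $|u|\le1$,
$$g(u)=\frac1{2\alpha}\Big[u^2+\alpha^2-\frac{(u^2-\alpha^2)^2}{(1+\alpha)^2}\Big],\qquad \psi(u)=g(u)-\delta_ku^2 .$$
These functions satisfy
$$g(u)\ge|u|,\qquad g(u)\ge\frac{4\alpha}9,\qquad|\psi(u)|\le\frac1\alpha.\tag{3}$$
The first bound holds because
$$g(u)-|u|=\frac{(|u|-\alpha)^2}{2\alpha}\Big(1-\frac{(|u|+\alpha)^2}{(1+\alpha)^2}\Big).$$
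The second holds because $g$ is concave in $u^2$, with $g(0)\ge4\alpha/9$ and $g(1)=1$. The third holds because both $g$ and $\delta_k$ lie in $[0,1/\alpha]$.

This quartic is the device behind (F2); see also Bukh & Cox (2020). In that work it is applied to Gram matrices. We need a version for non-symmetric matrices.

**Lemma 2.** *Let $F$ be a square matrix of rank at most $k$, with unit diagonal and entries in $[-1,1]$. Then $\sum_{i,j}p_ip_j\psi(F_{ij})\le0$ for every probability vector $p$.*

*Proof.* Write $\mathbb E$ for the average over $(i,j)\sim p\otimes p$, and put $\mu=\mathbb EF_{ij}^2\le1$. The matrix $(\sqrt{p_ip_j}F_{ij})$ has trace one, rank at most $k$, and squared Frobenius norm $\mu$. The trace is at most the sum of the singular values, so $k\mu\ge1$.

Factor $F_{ij}=a_i^\top b_j$ with $a_i,b_j\in\mathbb R^k$. Then $F_{ij}^2=\langle a_ia_i^\top,b_jb_j^\top\rangle$, so the matrix $(\sqrt{p_ip_j}F_{ij}^2)$ has rank at most $N=k(k+1)/2$. Let $\sigma_1\ge\dots\ge\sigma_N$ be its leading singular values, padded with zeros if necessary. Its trace is one, so $\sum\sigma_i\ge1$. Its quadratic form at the unit vector $\sqrt p$ equals $\mu$, so $\sigma_1\ge\mu$.

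Put $c=(1-\mu)/(N-1)$. Since $N\mu\ge1$, we have $0\le c\le\mu$. Therefore
$$\begin{aligned}\mathbb EF_{ij}^4=\sum_i\sigma_i^2&\ge2\mu\sigma_1-\mu^2+\sum_{i\ge2}(2c\sigma_i-c^2)\\&\ge2(\mu-c)\mu+2c-\mu^2-(N-1)c^2=\mu^2+(N-1)c^2 .\end{aligned}$$
By Cauchy–Schwarz,
$$\mathbb E(F_{ij}^2-\alpha^2)^2\ge(\mu-\alpha^2)^2+(N-1)c^2\ge\frac{(1-\alpha^2)^2}N .$$

Let $c_0=\alpha^2-(1-\alpha)^2/N$. This is positive: it equals $1/6$ for $k=2$, and $N\alpha^2>1$ for $k\ge3$. Using $1\le k\mu$,
$$\mathbb Eg(F_{ij})\le\frac{\mu+c_0}{2\alpha}\le\frac{1+kc_0}{2\alpha}\,\mu=\delta_k\mu .\qquad\square$$

Let $\mathcal F=\{f\in\operatorname{span}\Phi:\|f\|_\infty=1\}$.

**Theorem 3** (Stability without Whitening). *For every $\Phi$, some distribution $q^\circ$ satisfies $\mathbb E_{q^\circ}\psi(f)\le0$ for all $f\in\mathcal F$. Consequently, if $\gamma<1/\delta_k$, there is a $(\gamma,1)$-safe design correction with $G=I$.*

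*Proof.* Take finitely many $f_i\in\mathcal F$. Since $\psi$ is even, we may change signs so that $f_i(s_i)=1$ at some state $s_i$. Lemma 2 applies to $F_{ij}=f_i(s_j)$. It shows that $\min_s\sum_ip_i\psi(f_i(s))\le0$ for every $p$. By the minimax theorem, a single distribution $q$ satisfies $\mathbb E_q\psi(f_i)\le0$ for all $i$. Compactness of the simplex then gives $q^\circ$.

By (3), every $f\in\mathcal F$ satisfies
$$\mathbb E_{q^\circ}[f^2-\gamma|f|]\ge(1-\gamma\delta_k)\,\mathbb E_{q^\circ}f^2\ge(1-\gamma\delta_k)\frac{4\alpha}{9\delta_k}>0 .$$
The margin is uniform in $f$, so positivity survives when we mix a small amount of the uniform distribution into $q^\circ$. Call the result $q$. For $f=\Phi x\in\mathcal F$ and any stochastic $P$,
$$x^\top\Lambda x=\mathbb E_q[\gamma f\cdot Pf-f^2]\le\mathbb E_q[\gamma|f|-f^2]<0 .$$
Thus $\Lambda$ is negative definite, and hence Hurwitz. $\square$

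**Remark 1.** Theorem 7 of Sowmya et al. states that $\Lambda$ is Hurwitz if and only if $K_q\kappa_q\gamma^2<1$. Here $K_q=\max_s w(s)/q(s)$ and $\kappa_q=\max_s(q^\top P)(s)/q(s)$. For $h=\nu_b$, we have $K_q\ge n$ and $\kappa_q\ge1$, and some target has $\kappa_q\ge n$. Theorem 3 with large $n$ therefore shows that the "only if" direction fails.

The distribution $q^\circ$ also serves as the comparator for a multiplicative-weights method.

---

**Algorithm 1:** Design distribution from the features

**Input:** $\Phi$ and $\varepsilon\in(0,1]$. Set $q$ to be uniform and $\eta=\varepsilon\alpha^3/5$.

**While** some state $i$ has $\ell_i(q)>(1+\varepsilon)\delta_k$:

1. Set $K=\Phi\Sigma_q^{-1}\phi_i$ and $f=K/\|K\|_\infty$.
2. Multiply each $q(s)$ by $\exp(-\eta\psi(f(s)))$ and renormalize.

**Return** $q$ and $G=\Sigma_q^{-1}$.

---

**Theorem 4** (Efficient Design). *Algorithm 1 stops within $50(k+2)^2\varepsilon^{-2}\log n$ iterations, each using $O(n^2k)$ real-number operations. Its output is $(\gamma,1)$-safe for all $\gamma<1/((1+\varepsilon)\delta_k)$.*

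*Proof.* In any iteration, $\mathbb E_q|K|=\ell_i(q)$ and $\mathbb E_qK^2=K(i)\le\|K\|_\infty$. Hence
$$\mathbb E_qg(f)\ge\mathbb E_q|f|\ge\ell_i(q)\,\mathbb E_qf^2\ge(1+\varepsilon)\delta_k\,\mathbb E_qf^2 .$$
It follows from (3) that $\mathbb E_q\psi(f)\ge\frac\varepsilon{1+\varepsilon}\mathbb E_qg(f)\ge\varepsilon\alpha/5$.

By Theorem 3 and Hoeffding's lemma, the iteration changes $\mathcal D_{\rm KL}(q^\circ\|q)$ by
$$\eta\,\mathbb E_{q^\circ}\psi(f)+\log\mathbb E_qe^{-\eta\psi(f)}\le-\frac{\eta\varepsilon\alpha}5+\frac{\eta^2}{2\alpha^2}=-\frac{\varepsilon^2\alpha^4}{50}.$$
The divergence starts at no more than $\log n$ and stays nonnegative, which bounds the number of iterations. Forming $\Pi_q$ dominates the cost of each one. Safety follows from Theorem 2. $\square$

For an inexact surrogate, two classical designs suffice.

**Theorem 5** (Robust Designs). *Every $\Phi$ has a $(\gamma,R)$-safe design correction if either*

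*(i) $\gamma\,\frac{1+R}{2\sqrt R}\sqrt k<1$, in which case one can take $G=I$; or*

*(ii) $\gamma k<1$.*

*Proof.* (i) Write $\|f\|_q^2=\mathbb E_qf^2$. Mix a small amount of the uniform distribution into the design of (F3). This gives a positive $q$ with $\|f\|_\infty\le\sqrt{k'}\|f\|_q$ on $\operatorname{span}\Phi$, where $k'$ is arbitrarily close to $k$.

Since $w^2+R\le(1+R)w$ on $[1,R]$, we have Kantorovich's inequality
$$2\sqrt R\,\|f\|_q\|wf\|_q\le R\|f\|_q^2+\|wf\|_q^2\le(1+R)\,\mathbb E_q[wf^2].$$
So for $f=\Phi x\ne0$,
$$\mathbb E_q[wf\cdot Pf]\le\|f\|_\infty\|wf\|_q\le\frac{1+R}{2\sqrt R}\sqrt{k'}\;\mathbb E_q[wf^2].$$
This gives $x^\top\Lambda x<0$ when $k'$ is close enough to $k$.

(ii) We use Auerbach's maximal-volume basis. Choose $k$ rows of $\Phi$ whose determinant is largest in absolute value, and let $B$ be the inverse of that submatrix. By Cramer's rule, all entries of $\Phi B$ lie in $[-1,1]$.

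Take $G=BB^\top$, and first let $q$ be uniform on the chosen states. Then $B^{-1}\Lambda B=D(\gamma M-I)$. Here $D$ is diagonal with entries $w(s)/k$, and $M$ consists of the chosen rows of $P\Phi B$. Since $\|\gamma M\|_\infty\le\gamma k<1$, the matrix $B^{-1}\Lambda B$ is strictly row diagonally dominant with negative diagonal.

The pairs $(P,w)$ form a compact set. The dominance therefore persists when a small amount of the uniform distribution is mixed into $q$. Gershgorin's theorem shows that $\Lambda$ is Hurwitz. $\square$

## 4 Counterexamples & Results

### 4.1 From Projections to Unstable Problems

Define
$$L(\Phi,R)=\inf_Z\ \sup_{w\in[1,R]^n}\|\Pi_{Z,w}\|_\infty .$$
The **doubled** feature matrix $\bar\Phi$ has $2n$ states $(j,\epsilon)$, where $\epsilon=\pm1$. The feature vector at $(j,\epsilon)$ is $\epsilon\phi_j$.

**Lemma 3.** *Suppose $\gamma L(\Phi,R)>1$. For every correction for $\bar\Phi$, there are weights in $[1,R]$ and a target matrix with positive entries for which $\Lambda$ is singular. For a design correction, another such target gives $\Lambda$ a positive real eigenvalue.*

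*Proof.* Given a correction $\bar Z$, define $Z$ by $z_j=\bar z_{(j,+)}-\bar z_{(j,-)}$. Choose $w$ with $\gamma\|\Pi_{Z,w}\|_\infty>1$, and give both copies of state $j$ the weight $w_j$. Calling these weights $\bar w$, we have
$$A:=\bar Z^\top\Xi_{\bar w}\bar\Phi=Z^\top\Xi_w\Phi .$$
Let $P_0$ be the uniform transition matrix, so that $P_0\bar\Phi=0$. If $A$ is singular, then $P_0$ gives the singular matrix $\Lambda=-A$. This case cannot occur for a design correction.

Otherwise, write $\Pi=\Pi_{Z,w}$. Choose a row $i$ with absolute sum $\ell=\|\Pi\|_\infty$, and signs $\sigma_j$ with $\sigma_j\Pi_{ij}=|\Pi_{ij}|$. Let $P_1$ send $(j,\epsilon)$ to $(i,\epsilon\sigma_j)$, and put $P_\tau=(1-\tau)P_0+\tau P_1$. For this target,
$$-\Lambda=A-\gamma\tau\,(Z^\top\Xi_w\sigma)\,\phi_i^\top .$$
Since $\phi_i^\top A^{-1}Z^\top\Xi_w\sigma=(\Pi\sigma)_i=\ell$, the matrix determinant lemma gives
$$\det(-\Lambda)=(1-\gamma\tau\ell)\det A.\tag{4}$$
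This vanishes and changes sign at $\tau=1/(\gamma\ell)\in(0,1)$. Where it is negative, the polynomial $u\mapsto\det(uI-\Lambda)$ has a positive root. $\square$

The next lemma shows that knowing the two policies does not help the designer.

**Lemma 4.** *Fix $n\ge2$, $R\ge1$ and the uniform surrogate $h$. There are fixed policies $\pi,\pi_b$ on two actions with the following property. For every stochastic $P$ and every $w\in[1,R]^n$, some MDP has target matrix $P$ and i.i.d. behaviour states with $\nu_b/h\propto w$.*

*Proof.* Let $\nu=w/\sum_s w_s$ and $c=1/(nR)$, so that $c\le\min\nu$. The target always takes action 1, and the behaviour policy takes it with probability $c$. Give action 1 the kernel $P$. Give action 0 the kernel $(\nu(s')-cP(s,s'))/(1-c)$. Every row of the behaviour transition matrix then equals $\nu$. $\square$

For $R=1$, all these problems share their features, both policies, and the entire law of the state sequence. The lower bounds therefore cover corrections that depend on any of these. By Lemma 1, the failure of a design correction is actual divergence of the iterates.

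### 4.2 Bias of the Fixed Point

Take $R=1$. Let $C^*(k,\gamma)$ be the infimum of the constants $C$ with the following property: every $\Phi$ of rank $k$ has a correction such that, for all $P$ and $r_\pi$, the matrix $\Lambda$ is invertible and
$$\|\Phi x^*-V_\pi\|_\infty\le C\min_x\|\Phi x-V_\pi\|_\infty .$$

**Theorem 6** (Optimal Approximation Factor). *If $\gamma\lambda_k<1$, then*
$$C^*(k,\gamma)=\frac{1+\lambda_k}{1-\gamma\lambda_k}.$$
*Otherwise $C^*(k,\gamma)=\infty$. The value is the same if only design corrections are allowed.*

*Proof.* By (2), the error $e=\Phi x^*-V_\pi$ satisfies $Z^\top(I-\gamma P)e=0$. For a design correction this gives
$$e=(\Pi_q-I)V_\pi+\gamma\Pi_qPe .$$
The first term has norm at most $(1+\|\Pi_q\|_\infty)\min_x\|\Phi x-V_\pi\|_\infty$. The upper bound now follows from Theorem 2.

For the lower bound, fix $0<\lambda<\lambda_k$ with $\gamma\lambda<1$. Choose a $k$-dimensional subspace onto which every projection has norm at least $\lambda$. Form $\Phi$ by repeating each row of a basis matrix $d\ge2$ times. Every projection onto $\operatorname{span}\Phi$ still has norm at least $\lambda$, as one sees by restricting it to vectors that are constant on each group of copies.

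Take any correction for $\bar\Phi$, and use the notation of Lemma 3. If $A$ is singular or $\gamma\ell\ge1$, some target makes $\Lambda$ singular. So assume $\lambda\le\ell$ and $\gamma\ell<1$. The rows of $\Pi$ within a group of copies are identical. We can therefore choose the maximal row $i$ so that $|\Pi_{ii}|\le\ell/d$.

Set $v_i=-1$ and $v_j=\sigma_j$ for $j\ne i$. Use the target $P_1$, and choose the rewards so that $V_\pi(j,\epsilon)=\epsilon v_j$. The best approximation error is then at most $\|V_\pi\|_\infty=1$.

With $e=\Phi x^*-v$, the fixed-point equation becomes $Z^\top(e-\gamma e_i\sigma)=0$. Hence $\Phi x^*-\Pi v=\gamma e_i\Pi\sigma$. Row $i$ of this identity gives
$$(1-\gamma\ell)e_i=1+(\Pi v)_i\ge1+(1-2/d)\ell .$$
Thus $C^*\ge(1+(1-2/d)\lambda)/(1-\gamma\lambda)$. Let $d\to\infty$ and $\lambda\uparrow\min\{\lambda_k,1/\gamma\}$. $\square$

### 4.3 Inexact Surrogates

Whatever correction is chosen, some state must have a fitted value that depends substantially on the other states. Underweighting that state increases the dependence. We choose features for which this forces a large row in the projection.

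**Lemma 5** (Underweighting One State). *Let $T$ be a symmetric matrix of order at most $k+m$, with zero diagonal and entries in $[-1,1]$. Suppose $Tu=\theta u$ on a subspace $E$ of dimension $m\ge1$, where $\theta\ge1$. Then some $\Phi\in\mathbb R^{(k+m)\times k}$ of rank $k$ satisfies*
$$L(\Phi,R)\ge1+(\theta-1)\frac{Rm}{k+Rm}\ge\theta\,\frac{Rm}{k+Rm}.$$

*Proof.* Pad $T$ and $E$ with zeros to order $n=k+m$. Let the columns of $\Phi$ be a basis of $E^\perp$.

Fix $Z$. We may assume $Z^\top\Phi$ is invertible. The matrix $I-\Pi_{Z,\mathbf 1}$ has trace $m$, so its diagonal entry $y$ at some state $i$ is at least $m/n$. Set $w_i=1$ and $w_j=R$ for $j\ne i$. Then
$$Z^\top\Xi_w\Phi=R\big(Z^\top\Phi-(1-1/R)z_i\phi_i^\top\big).$$
Since $1+(R-1)y>0$, the Sherman–Morrison formula shows that $\Pi=\Pi_{Z,w}$ exists and that
$$1-\Pi_{ii}=\frac{Ry}{1+(R-1)y}\ge\frac{Rm}{k+Rm}.$$

Let $u$ be row $i$ of $I-\Pi$. As $(I-\Pi)\Phi=0$, we have $u\in E$. Therefore $\theta u_i=(Tu)_i\le\sum_{j\ne i}|u_j|$, and
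$$\|\Pi\|_\infty\ge|1-u_i|+\sum_{j\ne i}|u_j|\ge1+(\theta-1)u_i .$$
Substituting the bound on $u_i=1-\Pi_{ii}$ proves the lemma. $\square$

Write $L_k(R)$ for the supremum of $L(\Phi,R)$ over rank-$k$ feature matrices.

**Theorem 7** (Hard Features).

*(i) $L_k(R)\ge k(1+R)/(k+R)$ for all $R\ge1$.*

*(ii) $L_k(R)\ge\sqrt{kR}/7$ for $1\le R\le k$.*

*(iii) $L_k(R)\ge(\frac12-o(1))\sqrt{kR}$ as $R\to\infty$ and $k/R\to\infty$.*

*Proof.* (i) Apply Lemma 5 to $T=\mathbf 1\mathbf 1^\top-I$ of order $k+1$, with $E=\operatorname{span}\mathbf 1$ and $\theta=k$.

For (ii) and (iii), take $J$ *mutually unbiased* orthonormal bases of $\mathbb R^m$. This means that vectors from different bases have inner product $\pm m^{-1/2}$. Repeat each vector
$$d=\Big\lfloor\frac{k+m}{Jm}\Big\rfloor$$
times, obtaining $c_1,\dots,c_{Jdm}$. Put $T_{ij}=\sqrt m\,c_i^\top c_j$ if the two vectors come from different bases, and $T_{ij}=0$ otherwise.

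The outer products of each basis sum to the identity. Hence every vector $(c_j^\top a)_j$ with $a\in\mathbb R^m$ satisfies $Tu=\theta u$, where $\theta=(J-1)d\sqrt m$. For $J\ge2$ and $d\ge1$, Lemma 5 gives
$$L_k(R)\ge(J-1)\,d\sqrt m\;\frac{Rm}{k+Rm}.\tag{5}$$

(ii) Choose a power of two $m\ge1$ such that $y=Rm/k\in(\frac12,1]$. The standard basis and a normalized Hadamard basis give $J=2$. Since $m\le k$, we have $d\ge1$ and $k/m<2d+1\le3d$. By (5),
$$L_k(R)\ge\frac{\sqrt{kR}}3\cdot\frac{\sqrt y}{1+y}\ge\frac{\sqrt2}9\sqrt{kR}\ge\frac{\sqrt{kR}}7 .$$

(iii) Fix $J\ge2$. We use the net construction of Wocjan & Beth (2005). Let $p=2^a12^b$, where $a\ge0$ and $3^b\ge J$. Kronecker products of Hadamard matrices of orders 2 and 12 give a Hadamard matrix of order $p$.

The ring $\mathcal R=\mathbb F_{2^{a+2b}}\times\mathbb F_{3^b}$ has $p$ elements. Among them are $J$ elements whose pairwise differences are invertible, which we use as slopes. For each slope, the $p$ parallel lines partition $\mathcal R^2$. Lines of different slopes meet in exactly one point. Placing the normalized Hadamard rows on each line therefore gives $J$ mutually unbiased bases in dimension $m=p^2$.

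Since $\log_212$ is irrational, the ratios of consecutive admissible dimensions tend to one. We can thus take $m=(1+o(1))k/R$, and then $d=(1+o(1))R/J$. The right side of (5) becomes $\frac12(1-1/J+o(1))\sqrt{kR}$. As $J$ was arbitrary, (iii) follows. $\square$

**Proof of Theorem 1:** Lemma 3 gives $\gamma^*(k,R)\le1/L_k(R)$. Every $\Pi_{Z,w}$ is a projection onto $\operatorname{span}\Phi$, so $L_k(1)\ge\lambda_k$. Together with Theorem 2, this proves (a).

Theorem 5 gives the right inequality in (b). The left inequality follows from Theorem 7(ii) when $R\le k$. When $R\ge k$, Theorem 7(i) gives $L_k(R)\ge(k+1)/2$, which also suffices.

At $R=k$, the bounds of Theorems 5(i) and 7(i) both equal $(k+1)/2$. As $R\to\infty$, the bound of Theorem 7(i) tends to $k$, matching Theorem 5(ii). This proves (c). Part (d) combines Theorems 5(i) and 7(iii).

All safe corrections used above are design corrections, while the counterexamples apply to arbitrary corrections. This proves the final assertion. $\square$

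### 4.4 Interpreting the Examples

**A six-state ring.** For $k=2$, the doubled features of Theorem 7(i) are, up to a change of basis,
$$\phi_s=\big(\cos(\pi s/3),\ \sin(\pi s/3)\big)^\top,\qquad s=0,\dots,5 .$$
No correction is safe for these Fourier features when $\gamma>(2+R)/(2+2R)$. This bound is $3/4$ at $R=1$ and $2/3$ at $R=2$. By Theorem 1, no two-dimensional features are worse at either value of $R$.

**Accuracy in KL divergence.** In Lemma 5, the weights are constant except at one state, or one pair of states after doubling. For the problem built in Lemma 4, this gives $\nu_b/h\le n/(n-1)$, and so $\mathcal D_{\rm KL}(\nu_b\|h)\le1/(n-1)$.

Appending zero rows of weight $R$ to $\Phi$ increases $n$ without changing $Z^\top\Xi_w\Phi$ or the existing entries of $\Pi_{Z,w}$. Hence, for every $\gamma>1/k$ and $\varepsilon>0$, there are $k$ features for which every correction fails on some problem with $\mathcal D_{\rm KL}(\nu_b\|h)\le\varepsilon$. A KL tolerance independent of the number of states cannot replace the pointwise bound $R$.

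## 5 Conclusion & Future Work

We have determined the worst-case discount threshold of predefined distributional corrections for linear TD(0). It is exactly $1/\lambda_k$ with an exact surrogate, and of order $1/\min\{k,\sqrt{kR}\}$ with an inexact one. Positive scalar weights, together with a change of basis, match all our lower bounds for arbitrary vector-valued state corrections. A guarantee for such updates at discounts near one must therefore use information about the target dynamics or special structure in the features.

The exact value of $\gamma^*(k,R)$ for general $R$ remains open. In particular, we do not know whether the features of Theorem 7(i) are extremal for every $R>k$. It would also be useful to know how the thresholds improve when transitions are local or action ratios are bounded, since our counterexamples impose neither restriction.
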